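# How large a $c\mu$ advantage guarantees priority under speed scaling?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a multiclass Markovian queue that has to be drained at minimum holding and energy cost by a server whose power at speed $s$ is proportional to $s^\gamma$. The $c\mu$ rule is optimal for the fluid version of this problem, but it can fail for the stochastic one. We ask by what factor the index $c_i\mu_i$ of a class has to exceed the others for its priority to be optimal in every state, whatever the loads, mean job sizes, energy price and capacity. For two classes we compute this factor exactly. It is $\gamma/(\gamma-1)$ for $\gamma\le 2$ and $25/16$ for $\gamma=3$. For any number of classes, the $c\mu$ rule is optimal if all consecutive indices are separated by the factor $\max\{\gamma/(\gamma-1),\gamma(\gamma-1)\}$, which is best possible for $\gamma\le2$. If only the first class is separated from the others, then with four classes no factor is large enough.

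## I. INTRODUCTION

A server that saves energy by adapting its speed has to decide both which job to serve and how fast to run. It is convenient to separate these decisions, by fixing a priority order once and for all and optimizing only the speed. The natural order is the $c\mu$ rule, which ranks classes by the product of their holding cost $c_i$ and their service rate $\mu_i$. This rule is optimal when the speed is constant [2] or varies exogenously [3].

Brun, Ben Cheikh and Prabhu [1] studied how to drain a congested system when the speed is controlled. For a single link they showed that the $c\mu$ rule is optimal in the fluid model. For the stochastic model they showed that it suffices to serve one class at a time, but they did not determine which one. In their experiments, which have two classes and index ratios 12 and 4, the optimal policy followed the $c\mu$ rule.

The rule cannot be optimal in general, as the known results for a batch of jobs show. Megow and Verschae [4] and Dürr, Jeż and Vásquez [5] proved that, without arrivals or speed limit, the cost of a service order is proportional to $\sum_j p_jW_j^{1-1/\gamma}$. Here $p_j$ is the size of job $j$ and $W_j$ is the total holding cost rate while it is served. The same formula holds in expectation for exponential sizes. Smith's rule does not always minimize this sum, and dominance rules for it were obtained by Bansal, Dürr, Thang and Vásquez [6]. Put $\nu=1-1/\gamma$. The inequalities
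$$\nu W^{\nu-1}\le \frac{W^\nu-(W-c)^\nu}{c}\le W^{\nu-1},\qquad 0<c\le W,$$
and an exchange of adjacent jobs show that a job can be served first if its index is at least $\gamma/(\gamma-1)$ times every other index.

With arrivals, optimal speed control is well understood for a single class [7], [8]. Li and Neely [9] treat several classes, but keep the speed and the priority order fixed during each busy period. We know of no result that says when the $c\mu$ rule is optimal in every state once there are arrivals and the speed depends on the state.

The question we study is the following: how large a lead in the index $c_i\mu_i$ guarantees priority, whatever the other parameters of the queue?

### A. Contributions and organization of the paper

In Section II we describe the model and derive a sufficient condition for the optimality of the $c\mu$ rule.

In Section III we answer the question for two classes. The smallest sufficient index ratio is
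$$R_\gamma=\sup_{t>1}\frac{(1-t^{1-\gamma})(\gamma t-\gamma+1)}{(\gamma-1)(t-1)}. \tag{1}$$
For $\gamma\le2$ it equals the batch constant $\gamma/(\gamma-1)$. For $\gamma>2$ arrivals make it strictly larger, and $R_3=25/16$.

In Section IV we show that, for any number of classes, the $c\mu$ rule is optimal when all consecutive index ratios are at least $\max\{\gamma/(\gamma-1),\gamma(\gamma-1)\}$. This constant is best possible for $\gamma\le 2$.

In Section V we show that the batch result for the leading job has no analogue with arrivals. For every $\gamma>1$ and every $K$, there is a four-class queue in which it is strictly optimal to keep waiting a class whose index is $K$ times every other index. In this example, and in the one that proves sharpness in Section III, only one class has a positive arrival rate.

Section VI lists the questions that remain open.

## II. MODEL DESCRIPTION

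### A. Stochastic model

We use the single-link model of [1]. There are $N$ classes. Jobs of class $i$ arrive in a Poisson process of rate $\lambda_i\ge0$, have exponential sizes of mean $1/\mu_i$, and cost $c_i>0$ per unit of time. We write $\rho_i=\lambda_i/\mu_i$, $\rho=\sum_i\rho_i$ and $\tilde c_i=c_i\mu_i$.

In state $x\in\mathbb N^N$ the controller chooses rates $u_i\ge0$, with $u_i=0$ if $x_i=0$, such that the speed $s=\sum_iu_i$ is at most $C$. Class-$i$ departures then occur at rate $\mu_iu_i$. The goal is to minimize
$$\mathbb E_x\int_0^T\big(c\cdot X(t)+\kappa s(t)^\gamma\big)\,dt,$$
where $T$ is the first time the queue is empty. Throughout, $\kappa>0$, $\gamma>1$ and $0<\rho<C<\infty$.

Except in Section V, classes are numbered so that $\tilde c_1\ge\dots\ge\tilde c_N$. Let $m(x)=\min\{i:x_i>0\}$, with $m(0)=N+1$. We denote by $J$ the optimal cost, and by $V$ the optimal cost among policies that serve only class $m(x)$ in state $x$. *The $c\mu$ rule is optimal* means that $V=J$.

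For a function $v$ of the state, define
$$\nabla_kv(x)=\mu_k\big(v(x+e_k)-v(x)\big),\qquad D_kv(x)=\nabla_kv(x-e_k),\qquad \Lambda v=\sum_k\rho_k\nabla_kv .$$
The $c\mu$ rule with speed $\sigma(x)$ has generator $\mathcal G^\sigma v(x)=\Lambda v(x)-\sigma(x)D_{m(x)}v(x)$.

### B. Optimality equations

Put $q=\gamma/(\gamma-1)$. Let $\theta_0$ be the minimum of $\kappa s^\gamma/(s-\rho)$ over $\rho<s\le C$. It is attained at $s_0=\min\{C,q\rho\}$. As in [8], we use the conjugate of the power function. For $\theta\in\mathbb R$, let
$$\phi(\theta)=\max_{s_0\le s\le C}(s\theta-\kappa s^\gamma),\qquad \psi(\theta)=\phi(\theta)-\rho\theta,\qquad g=\phi^{-1}.$$
The function $\phi$ is convex and $C^1$, with $s_0\le\phi'\le C$. For $\theta\ge\theta_0$ the maximum is unchanged if $s$ ranges over $[0,C]$. The function $\psi$ is strictly increasing and $\psi(\theta_0)=0$. We write $h_0=\phi(\theta_0)=\rho\theta_0$ and $\theta_C=\max\{\theta_0,\kappa\gamma C^{\gamma-1}\}$.

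If $C\le q\rho$, then $\phi$ is affine. Otherwise $\phi(\theta)=(\gamma-1)\kappa(\theta/\kappa\gamma)^q$ on $[\theta_0,\theta_C]$, and $\phi$ is affine with slope $C$ beyond $\theta_C$.

Let $w(x)=\sum_i x_i/\mu_i$, and consider a stationary policy with generator $\mathcal L$ whose speed is at least $s_0$ in all nonempty states. For small $\epsilon>0$ there is $\epsilon'>0$ such that $\mathcal Le^{\epsilon w}\le-\epsilon' e^{\epsilon w}$ in these states. Hence Dynkin's formula
$$v(x)=\mathbb E_x\Big[v(X(\tau))-\int_0^\tau\mathcal Lv(X(t))\,dt\Big] \tag{2}$$
holds for all stopping times $\tau\le T$ and all $v$ of polynomial growth.

Let $U$ be $J$ or $V$, and put $h(x)=c\cdot x+\Lambda U(x)$. For $x\ne0$, define
$$\theta(x)=\max_{k:\,x_k>0}D_kJ(x)\ \text{ if }U=J,\qquad \theta(x)=D_{m(x)}V(x)\ \text{ if }U=V.$$
In both cases put $\theta(0)=g(h(0))$.

**Lemma II.1.**

1) *$U$ has at most quadratic growth, and $D_kU(x)\ge\theta_0$ whenever $x_k>0$.*
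2) *For all $x$,*
$$\phi(\theta(x))=h(x)\ge c\cdot x+h_0. \tag{3}$$
*A stationary policy is optimal for $J$ iff, in each state $x\neq0$, it runs at speed $\phi'(\theta(x))$ and serves only classes $k$ with $D_kJ(x)=\theta(x)$. We call these classes optimal in $x$.*
3) *The second differences of $V$ are bounded.*
4) *The $c\mu$ rule is optimal iff $D_kV(x)\le D_{m(x)}V(x)$ whenever $x_k>0$.*

*Proof:* Let $w_k=\sum_{i\le k}x_i/\mu_i$, $\tilde c_{N+1}=0$, and
$$Q=\sum_k\frac{(\tilde c_k-\tilde c_{k+1})\,w_k^2}{2(C-\rho_1-\dots-\rho_k)}.$$
For $x\ne0$, the quantity $\mathcal G^CQ+c\cdot x$ depends only on $m(x)$. A linear function $\ell=\sum_i\ell_ix_i/\mu_i$ satisfies $\mathcal G^C\ell=\sum_i\rho_i\ell_i-C\ell_{m(x)}$. Since $\rho<C$, we can choose $\ell$ so that $J_C=Q+\ell$ solves $\mathcal G^CJ_C+c\cdot x+\kappa C^\gamma=0$. By (2), $J_C$ is the cost of the $c\mu$ rule at full speed. Thus $0\le J\le V\le J_C$.

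After uniformization, both problems have nonnegative costs, compact action sets and continuous data. For such problems, value iteration from zero converges to the value function, this function solves Bellman's equation, and a stationary policy is optimal iff it attains the minimum in that equation [10].

Subtract $\theta_0(s-\rho)$ from the cost rate. The new rate is still at least $c\cdot x$. A policy with finite cost for either rate has $\mathbb ET<\infty$, so $\mathbb E_x\int_0^T(s-\rho)\,dt=w(x)$ by optional stopping. The new value function is therefore $U-\theta_0w$.

This function is nondecreasing, because value iteration preserves that property. Indeed, a nonempty state $x$ can copy the action used in $x+e_k$. If $x_k=0$, it gives the rate $u_k$ to class $m(x)$ instead, which leaves the speed unchanged and can only help. This proves 1). Minimizing over the rates in Bellman's equation gives 2).

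For $U=V$ we have $\mathcal G^C(V-J_C)=\phi(\theta)-C\theta+\kappa C^\gamma$. By (3), this vanishes outside a finite set. The expected time spent in a state $z$ before $T$ is at most $\mathbb E_zT$, whatever the initial state. Hence $V-J_C$ is bounded by (2), which proves 3).

If the inequalities in 4) hold, then $V$ solves the Bellman equation of $J$. Applying (2) to $V$ under a policy that is optimal for $J$ gives $V\le J$. The converse follows from 2). ∎

### C. A condition for the optimality of the $c\mu$ rule

From here to the end of Section IV, $\theta$ and $h$ refer to $V$. We write $s(x)=\phi'(\theta(x))$, $\mathcal G=\mathcal G^s$, and
$$a_k=\nabla_k\theta,\qquad A_k=\nabla_kh,\qquad M_{jk}=\nabla_j\nabla_kV.$$
By (3),
$$\sigma_ka_k=A_k=\tilde c_k+\sum_j\rho_jM_{jk}, \tag{4}$$
where $\sigma_k(z)\in[s_0,C]$ is the mean of $\phi'$ between $\theta(z)$ and $\theta(z+e_k)$. All these functions are bounded, by Lemma II.1.

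Let $j\le k$. The definition of $\theta$ gives
$$M_{jk}(z)=a_k(z+e_j)\qquad\text{if }m(z)\ge j. \tag{5}$$
If $m(z)<j$, then $D_{m(z)}M_{jk}=\nabla_j\nabla_k\theta$ and $\Lambda M_{jk}=\nabla_j\nabla_kh$ at $z$. Write $\theta=\theta(z)$ and $\alpha_i=a_i(z)/\mu_i$, and put
$$S_{jk}(z)=\mu_j\mu_k\big[\phi(\theta+\alpha_j+\alpha_k)-\phi(\theta+\alpha_j)-\phi(\theta+\alpha_k)+\phi(\theta)\big].$$
Let $\sigma(z)$ be the mean of $\phi'$ between $\theta+\alpha_j+\alpha_k$ and $\theta(z+e_j+e_k)$. Then $\mathcal G^\sigma M_{jk}(z)=S_{jk}(z)$. When $\theta\ge\theta_C$ at all of $z$, $z+e_j$, $z+e_k$ and $z+e_j+e_k$, we take instead $\sigma(z)=C$ and $S_{jk}(z)=0$, for which the identity also holds.

Let $\tau_j$ be the first time at which $m(X)\ge j$. Under $\mathcal G^\sigma$, (2) and (5) give
$$M_{jk}(z)=\mathbb E_z\Big[a_k(X(\tau_j)+e_j)-\int_0^{\tau_j}S_{jk}(X(t))\,dt\Big]. \tag{6}$$
By convexity, $S_{kk}\ge0$ everywhere, and $S_{jk}(z)\ge0$ if $a_j(z),a_k(z)\ge0$.

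Finally, define
$$\beta(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v)\ge0,\qquad B_k(x)=\beta\big(\theta(x-e_k),\theta(x)\big).$$
Let $F_k(x)=D_kV(x)$ if $x_k>0$, and $F_k(x)=\theta(x)$ otherwise. If $x_k>0$, then $D_{m(x)}F_k(x)=D_k\theta(x)$, as one checks separately for $m(x)<k$ and $m(x)=k$. Moreover $\tilde c_k+\Lambda F_k=D_kh=sD_k\theta-\mu_kB_k$ at such a state. Therefore
$$\mathcal GF_k=-\tilde c_k-\mu_kB_k\qquad\text{on }\{x_k>0\}. \tag{7}$$
Thus the marginal cost of class $k$ decreases at rate $\tilde c_k$, as in the fluid model, plus a correction caused by the size of its jobs.

**Lemma II.2.** *Suppose that $\tilde c_k+\mu_kB_k(x)\le\tilde c_{k-1}$ whenever $k\ge2$ and $x_k>0$. Then $F_j(x)\ge F_k(x)$ whenever $j<k$ and $x_j,x_k>0$. In particular, the $c\mu$ rule is optimal.*

*Proof:* We use downward induction on $j$. Run the process until class $j$ is empty. Class $k$ is not served in the meantime, and $\mathcal G(F_j-F_k)\le0$ by (7). In the final state, $j<m\le k$ for $m=m(X)$, and $F_j=\theta=F_m\ge F_k$ by the induction hypothesis. The inequality follows from (2), and optimality from Lemma II.1. ∎

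## III. THE TWO-CLASS CASE

For $c>0$, define $b(c)>0$ and $r(c)$ by
$$\psi(\theta_0+b(c))=c,\qquad r(c)=\frac{b(c)\,\psi'(\theta_0+b(c))}{c}.$$
They depend on the arrival rates only through the total load $\rho$.

**Theorem III.1.** *Let $N=2$.*

1) *If $\tilde c_1\ge r(c_2)\tilde c_2$, the $c\mu$ rule is optimal.*
2) *Fix $\gamma,\kappa,C,\rho,c_2,\mu_2$ and an index $\tilde c_1<r(c_2)\tilde c_2$. If $\lambda_2=0$ and $\mu_1$ is large enough, the $c\mu$ rule is not optimal.*
3) *The constant $R_\gamma$ in (1) is the smallest $R$ such that $\tilde c_1\ge R\tilde c_2$ implies the optimality of the $c\mu$ rule for all values of the other parameters.*

The worst case is thus a stream of very small priority jobs competing with a single large job. The theorem also proves the optimality observed in both single-link scenarios of [1], where the ratios are $12>R_3=25/16$ and $4>R_{3/2}=3$.

The proof uses two intermediate results, both valid for any $N$.

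**Proposition III.1.** *For fixed $\gamma$, the supremum of $r(c)$ over $c,\kappa,\rho,C$ is $R_\gamma$. Moreover, $R_\gamma=q$ for $\gamma\le2$, $q<R_\gamma\le2$ for $\gamma>2$, and $R_3=25/16$.*

*Proof:* If $C\le q\rho$, then $r=1$. Assume that $C>q\rho$, and write $b=b(c)$. If $\theta_0+b\le\theta_C$, put $t=\phi'(\theta_0+b)/s_0$. Then
$$c=(\gamma-1)\kappa s_0^\gamma t^{\gamma-1}(t-1),\quad b=\gamma\kappa s_0^{\gamma-1}(t^{\gamma-1}-1),\quad \psi'(\theta_0+b)=s_0\Big(t-1+\frac1\gamma\Big).$$
Hence $r(c)$ is the fraction in (1), and every $t>1$ occurs for suitable $c$ and $C$. If $\theta_0+b>\theta_C$, then $(r(c)-1)c=\beta(\theta_0,\theta_0+b)=\beta(\theta_0,\theta_C)$, so $r(c)\le r(\psi(\theta_C))$.

The fraction tends to $q$ as $t\to\infty$. It is at most $q$ iff $t^{\gamma-1}\le1+\gamma(t-1)$. This holds for all $t>1$ if $\gamma\le2$, and fails for large $t$ otherwise. For $\gamma\ge2$, $\psi'$ is concave and positive on $[\theta_0,\infty)$, so $c\ge b\,\psi'(\theta_0+b)/2$ and $r\le2$. For $\gamma=3$ the fraction is $\frac32+\frac1{2t}-\frac1{t^2}$, which is largest at $t=4$. ∎

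**Lemma III.1.** *Suppose that $M_{jk}(z)\le\max\{\sup a_k,\ \mu_kb(c_k)\}$ for all $j$ and $z$. Then $B_k(z+e_k)\le(r(c_k)-1)c_k$ whenever $a_k(z)\ge0$.*

*Proof:* Put $b=b(c_k)$, $\bar b=\max\{\sup a_k/\mu_k,b\}$ and $H=h(z+e_k)-h(z)$. By (4), $H\le c_k+\rho\bar b$. If $a_k(z)\ge0$, convexity and $\theta(z)\ge\theta_0$ give
$$\phi(\theta_0+a_k(z)/\mu_k)-\phi(\theta_0)\le H.$$
If $\bar b>b$, taking the supremum over $z$ would give $\psi(\theta_0+\bar b)\le c_k$, contrary to the definition of $b$. Hence, when $a_k(z)\ge0$,
$$0\le H\le c_k+\rho b=\phi(\theta_0+b)-h_0.$$
Now
$$B_k(z+e_k)=\int_0^H\Big(\frac{g'(h(z)+t)}{g'(h(z)+H)}-1\Big)dt .$$
On $[h_0,\infty)$, $g'(y)$ is the maximum of $1/C$ and a multiple of $y^{-1/\gamma}$, so it is nonincreasing and log-convex. The integral is therefore nondecreasing in $H$ and nonincreasing in $h(z)$. It is at most its value at $h(z)=h_0$ and $H=c_k+\rho b$, which is $\beta(\theta_0,\theta_0+b)=(r(c_k)-1)c_k$. ∎

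*Proof of Theorem III.1:* 1) By (5), (6) and $S_{22}\ge0$, both $M_{12}$ and $M_{22}$ are at most $\sup a_2$. By Lemmas III.1 and II.2, it remains to show that $a_2\ge0$.

Let $v=\nabla_2V$. On $\{z_1>0\}$ we have $a_2=D_1v$, so (4) reads $\mathcal G^{\sigma_2}v=-\tilde c_2$. Applying (2) to $v(z)-v(0,z_2)$ under $\mathcal G^{\sigma_2}$ gives
$$v(z)-v(0,z_2)=\mathbb E_z\int_0^{\tau_2}\big[\tilde c_2+\rho_2\,a_2(0,X_2(t)+1)\big]\,dt. \tag{8}$$

Suppose that $\alpha=\inf_na_2(0,n)$ is negative. Starting from $(1,n)$, we have $\mathbb E\tau_2\le1/(\mu_1(s_0-\rho_1))$. So (8) yields
$$a_2(1,n)\ge\frac{\rho_2\alpha}{s_0-\rho_1}\ge\alpha.$$
By (4) and (5),
$$A_2(0,n)=\tilde c_2+\rho_1a_2(1,n)+\rho_2a_2(0,n+1)\ge\rho\alpha.$$
This gives $\alpha\ge\rho\alpha/s_0$, which is impossible since $\rho<s_0$. Hence $a_2\ge0$ on $\{z_1=0\}$, and the integrand in (8) is positive.

Now couple the processes started from $z$ and $z-e_1$. They see the same arrivals, have independent departures until they meet, and coincide afterwards. Their class-1 counts cannot cross, and their class-2 counts agree until the lower process reaches $\{z_1=0\}$. By (8), $v(z)\ge v(z-e_1)$, that is, $a_2(z)\ge0$.

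2) Put $\epsilon=1/\mu_1$ and $b=b(c_2)$. Since $\lambda_2=0$, (4) and (5) give $\sigma_1(z)a_1(z)=\tilde c_1+\rho a_1(z+e_1)$. Iterating this relation yields $0\le a_1\le\tilde c_1/(s_0-\rho)$. In particular $\theta$ is nondecreasing in $z_1$, so $\sigma_1(n,1)\ge s(0,1)$ for all $n$. Iterating again,
$$a_1(0,1)\le\frac{\tilde c_1}{\psi'(\theta(0,1))}.$$

Next, $\theta(1,n)=\theta(0,n)+O(\epsilon)$, and (3) reads $\phi(\theta(0,n))=nc_2+\rho\theta(1,n)$. Thus $\theta(i,0)\to\theta_0$ and $\theta(i,1)\to\theta_0+b$ for $i=0,1$, as $\epsilon\to0$. By (5), $D_2V(1,1)=\theta(0,1)+\epsilon a_2(1,0)$. Hence
$$\mu_1\big(D_1V-D_2V\big)(1,1)=a_1(0,1)-a_2(1,0)\le\frac{\tilde c_1}{\psi'(\theta_0+b)}-\mu_2b+o(1).$$
The limit is negative when $\tilde c_1<r(c_2)\tilde c_2$, and Lemma II.1 applies.

3) This follows from 1), 2) and Proposition III.1. ∎

## IV. AN ARBITRARY NUMBER OF CLASSES

**Theorem IV.1.** *Let $K_\gamma=\max\{q,\gamma(\gamma-1)\}$. If $\tilde c_k\ge K_\gamma\tilde c_{k+1}$ for all $k<N$, the $c\mu$ rule is optimal. For $\gamma\le2$ and any $N\ge2$, the constant $K_\gamma=q$ cannot be decreased.*

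The coupling of Section III is no longer available, because an additional job can now speed up the service of later arrivals of higher priority. We show instead that weak monotonicity of $\theta$ implies strict monotonicity, and then vary $\kappa$. Note that $K_\gamma\ge\max\{\gamma,R_\gamma\}$.

**Proposition IV.1.** *Assume that $C>q\rho$ and that $\tilde c_k\ge K_\gamma\tilde c_{k+1}$ for all $k<N$. Let $Z$ be a set of states, closed under the removal of jobs, such that $\theta\ge\theta_C$ outside $Z$. If $a_k\ge0$ on $Z$ for all $k$, then the $c\mu$ rule is optimal and $A_k>0$ everywhere for all $k$.*

*Proof:* Here $s_0=q\rho$, so $s_0/(s_0-\rho)=\gamma$. The hypotheses give $S_{jk}\ge0$ everywhere, so by (6),
$$M_{jk}\le\sup_za_k(z+e_j)\qquad\text{for }j\le k. \tag{9}$$

*Upper bounds.* Let $\bar A$ be the least nonnegative number such that $A_k\le\bar A\tilde c_k$ for all $k$. By (4) and (9), $\bar A\le1+\rho\bar A/s_0$. Thus $A_k\le\gamma\tilde c_k$.

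Let $l>k$. Since $h\ge h_0+c_k$ in every state that contains a class-$k$ job, (9) gives
$$M_{kl}\le\gamma\tilde c_l\,g'(h_0+c_k)\le\mu_kc_k\,g'(h_0+c_k)\le\mu_k\big(g(h_0+c_k)-\theta_0\big)\le\mu_kb(c_k).$$
Together with (9), this is the hypothesis of Lemma III.1. So $B_k(z+e_k)\le(R_\gamma-1)c_k$ for $z\in Z$, while $B_k(z+e_k)=0$ for $z\notin Z$. Lemma II.2 applies, and the $c\mu$ rule is optimal.

*A bound on $S_{jk}$.* Let $\chi=\phi''/(\phi')^2$, taking right derivatives. On $[\theta_0,\infty)$, the function $\chi$ is nonincreasing and $1/\phi'$ is convex with derivative $-\chi$. For $\theta\ge\theta_0$ and $u,v\ge0$,
$$\phi''(\theta+u+v)\le\chi(\theta)\,\phi'(\theta+u)\,\phi'(\theta+v).$$
Indeed, the left side vanishes if $\theta+u+v\ge\theta_C$. Otherwise the inequality follows from $\phi''(y)=(q-1)\phi'(y)/y$ and the log-concavity of $y^{q-1}$. Integrating over $0\le u\le\alpha_j$ and $0\le v\le\alpha_k$ gives $S_{jk}\le A_jA_k\chi(\theta)$ on $Z$. Therefore, in all states with $m<j$,
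$$S_{jk}\le\gamma^2\tilde c_j\tilde c_k\,\chi(\theta). \tag{10}$$

*Lower bounds.* Fix $2\le j\le k$, and let $\sigma$ be the speed used in (6). If $m(z)<j$, let $l=l(z)$ be the largest index below $j$ with $z_l>0$, and put $Y(z)=F_l(z)$. If $m(z)\ge j$, put $Y(z)=\theta(z)$. By Lemmas II.1 and II.2, $\theta_0\le Y\le\theta$.

Let $m(z)<j$ and $l=l(z)$. By Lemma II.2, $Y(z+e_i)\le F_l(z+e_i)$ for all $i$. Also $Y=F_l$ at $z-e_{m(z)}$. Using (7),
$$\mathcal G^\sigma Y\le\mathcal G^\sigma F_l\le-\tilde c_l-(\sigma-s)D_l\theta\le-\tilde c_{j-1}\qquad\text{at }z.$$
To justify the last step, note that $\sigma=s=C$ outside $Z$. For $z\in Z$ we have $D_l\theta(z)=a_l(z-e_l)\ge0$. We also have $\sigma(z)\ge s(z)$, because $\alpha_j,\alpha_k\ge0$ and the hypotheses make $s$ nondecreasing on the whole state space.

By convexity of $1/\phi'$,
$$\mathcal G^\sigma\big(1/\phi'(Y)\big)\ge\tilde c_{j-1}\chi(Y)\ge\tilde c_{j-1}\chi(\theta).$$
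Since $1/\phi'$ takes values in $[1/C,1/s_0]$, (2) and (10) give
$$\mathbb E_z\int_0^{\tau_j}S_{jk}\,dt\le\frac{\gamma^2\tilde c_k}{K_\gamma}\Big(\frac1{s_0}-\frac1C\Big)\le\frac{\tilde c_k}{\rho}\Big(1-\frac{s_0}C\Big). \tag{11}$$
The last step uses $\gamma^2\rho/s_0=\gamma(\gamma-1)\le K_\gamma$. For $j=1$ the bound is trivial, since $\tau_1=0$.

Let $\underline A=\min_k\inf_zA_k(z)/\tilde c_k$, and suppose that $\underline A\le0$. Then $a_k\ge\underline A\tilde c_k/s_0$. Inserting this and (11) in (6), and then in (4), we obtain
$$\underline A\ge\frac{\rho}{s_0}\,\underline A+\frac{s_0}{C}.$$
This forces $\underline A>0$, a contradiction. ∎

*Proof of Theorem IV.1:* If $C\le q\rho$, then $B_k=0$ and Lemma II.2 applies. Assume that $C>q\rho$, let $\bar\kappa$ be the given energy weight, and consider the finite set
$$Z=\{z:c\cdot z<(\gamma-1)\bar\kappa C^\gamma\}.$$
Since $\phi(\theta_C)=(\gamma-1)\kappa C^\gamma$, (3) shows that $\theta\ge\theta_C$ outside $Z$ for every $\kappa\le\bar\kappa$.

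Let $\mathcal K$ be the set of $\kappa\in(0,\bar\kappa]$ for which $A_k\ge0$ on $Z$ for all $k$. For each $x$, $V(x)$ is finite and concave in $\kappa$, hence continuous. So is each $A_k(z)$. Thus $\mathcal K$ is closed in $(0,\bar\kappa]$, and it is open by Proposition IV.1.

It is also nonempty. We have $h(x)\ge\min_ic_i$ for $x\ne0$. Since $\phi(\theta)\le C\theta$, we also have $h(0)=\sum_k\rho_k\theta(e_k)\ge\rho\min_ic_i/C$. So for small $\kappa$ we have $\theta\ge\theta_C$ in all states, and Proposition IV.1 applies with the empty set.

Hence $\bar\kappa\in\mathcal K$, and the $c\mu$ rule is optimal by Proposition IV.1. For the last assertion, take an example from Theorem III.1 and add $N-2$ classes with no arrivals and sufficiently separated indices. ∎

## V. A LEADING CLASS MAY HAVE TO WAIT

Theorem IV.1 requires all consecutive indices to be separated. One might expect the priority of class 1 to depend only on its own lead, as it does without arrivals. This is false.

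**Theorem V.1.** *For every $\gamma>1$ and every $K>0$, there is a system with four classes such that $\tilde c_1\ge K\max\{\tilde c_2,\tilde c_3,\tilde c_4\}$, together with a state with $x_1>0$ in which no optimal stationary policy serves class 1.*

The idea is that near ties among the other classes can create a backlog at which two different draining plans are equally good, as with the indifference points of Skiba [11]. Near this backlog, the marginal cost of work $\theta$ falls very quickly in expectation. A small job is then better off waiting, however large its index.

In this section $\theta$ and $h$ refer to $J$, and classes need not be numbered by index. If class $m$ is optimal in $x$, we call $\Lambda\theta(x)-\phi'(\theta(x))D_m\theta(x)$ a *drift* of $\theta$ at $x$.

**Lemma V.1.** *Suppose that, in a system with classes $2,\dots,N$, some drift of $\theta$ is smaller than $-\tilde c_1$, where $\tilde c_1>0$. Add a class 1 with $\lambda_1=0$, $\mu_1=1/\epsilon$ and $c_1=\epsilon\tilde c_1$. For small $\epsilon$, class 1 is not optimal in some state in which it is present.*

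*Proof:* Suppose the contrary along a sequence $\epsilon\to0$. For states $z$ of the original system, let $v(z)=\nabla_1J(z)\ge0$. Equation (3) at $z+e_1$ reads
$$\phi(v)=h+\epsilon(\tilde c_1+\Lambda v), \tag{12}$$
where $h$ does not depend on $\epsilon$.

The norm $\|v\|=\sup_z|v(z)|/(1+|z|)^2$ is finite by Lemma II.1. Since $\phi(v)\ge s_0v-\kappa s_0^\gamma$, (12) gives
$$s_0\|v\|\le\|h\|+\kappa s_0^\gamma+\epsilon\tilde c_1+4\epsilon\|v\|\sum_k\lambda_k.$$
So $\|v\|$ stays bounded, and (12) shows that $v\to\theta$ pointwise.

Let $m$ be optimal in $x$. As class 1 is optimal in $x+e_1$,
$$v(x)\ge D_mJ(x+e_1)=\theta(x)+\epsilon D_mv(x).$$
By (12) and the convexity of $\phi$, $\tilde c_1+\Lambda v(x)\ge\phi'(\theta(x))D_mv(x)$. In the limit, every drift is at least $-\tilde c_1$, a contradiction. ∎

**Proposition V.1.** *For every $\gamma>1$, there is a family of systems with classes $2,3,4$, indexed by small $\delta>0$, whose indices do not depend on $\delta$ and in which some drift of $\theta$ tends to $-\infty$ as $\delta\to0$.*

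*Proof:* Choose $\kappa$ so that $\phi(\theta)=\theta^q$ on $[\theta_0,\theta_C]$, and choose $C$ so that $\theta_C^q\ge10$. The load $\rho<C/q$ will be small. Put $f(y)=y^\nu$ with $\nu=1/q$, so that $\theta=f(h)$ whenever $h\le10$.

Class 2 consists of small jobs, with $\mu_2=1/\delta$, $c_2=\delta$ and $\lambda_2=\rho/\delta$. Classes 3 and 4 have no arrivals. We write $p_k=1/\mu_k$ for their mean sizes, and $\bar c=c_3+c_4$.

*Step 1: choice of classes 3 and 4.* Define $\Phi_0(y)=\int_0^yf(t)\,dt$, $\Phi(y)=\int_0^yf(\bar c+t)\,dt$, and
$$Q_3(y)=\Phi_0(y)+p_4f(c_4+y)+p_3f(\bar c+y),$$
$$Q_4(y)=\Phi_0(y)+p_3f(c_3+y)+p_4f(\bar c+y).$$
Without arrivals, $Q_k(y)$ is the cost of serving job $k$, then the other large job, and then an amount $y$ of class-2 fluid. Let $\zeta_k=Q_k'(0)$.

Take $c_3=1$, $c_4<1$, $p_3=t(f(\bar c)-f(c_4))$ and $p_4=t(f(\bar c)-f(c_3))$, where $t>0$ is such that $\zeta_3+\zeta_4=2f(\bar c)$. Then $Q_3(0)=Q_4(0)$, and
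$$\frac{t(\zeta_3-\zeta_4)}{p_3p_4}=\frac{f'(c_4)-f'(\bar c)}{f(\bar c)-f(c_4)}-\frac{f'(c_3)-f'(\bar c)}{f(\bar c)-f(c_3)}>0,$$
because $f'$ is a strictly convex function of $f$. As $c_4\to1$, both ratios $p_kf'(c_k)/f(c_k)$ tend to $2^\nu/(1+2^{\nu-1})<1$.

Fix $c_4$ close to 1. We can then choose $\eta>0$ and $y_0\in(0,1)$ such that $f(y_0)<\eta$ and
$$p_kf'(c_k)+4\eta<f(c_k)\ \ (k=3,4),\qquad \zeta_4+4\eta<f(\bar c),\qquad Q_3'>\Phi'\ \text{ on }[0,y_0]. \tag{13}$$
Now increase $p_4$ slightly, so that (13) still holds and $0<Q_4(0)-Q_3(0)<\eta y_0/2$.

On $[0,y_0]$, the function $Q_3-\Phi$ is strictly increasing, and $Q_4-\Phi$ decreases at rate at least $3\eta$. So there is $y^*\in(0,y_0/4)$ with $Q_4(y^*)-\Phi(y^*)=Q_3(0)$.

*Step 2: approximation of $J$.* Write $(I,n)$ for the state with $n$ class-2 jobs and one job of each class in $I\subseteq\{3,4\}$. Put $c_I=\sum_{k\in I}c_k$, $W_n=c_I+n\delta$ and $d_I(n)=D_2J(I,n)$. We omit $I$ when it is clear. Equation (3) becomes
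$$\phi(\theta(n))=h(n)=W_n+\rho\,d(n+1). \tag{14}$$

Hence $C\theta(n)-\kappa C^\gamma\le W_n+\rho\theta(n+1)$. Since $\theta$ has polynomial growth, iterating this inequality shows that $\theta(n)=O(1+n\delta)$, uniformly for small $\rho$ and $\delta$. The same bound holds for $d$, as $0\le d\le\theta$. So $\theta(n)=f(W_n)+o(1)$ as $\rho\to0$, uniformly for $n\delta\le1$.

By the definition of $\theta$,
$$J(x)=\min_k\big[J(x-e_k)+\theta(x)/\mu_k\big],$$
and the minimum is attained exactly by the optimal classes. Thus $J(x)$ is the minimum, over all orders of removing the jobs, of the sum of the terms $\theta/\mu_k$. It follows that $J(I,n)=J_I^0(n\delta)+o(1)$ as $\rho,\delta\to0$, uniformly for $n\delta\le y_0$, where $J_I^0$ is the corresponding minimum with $f(W)$ in place of $\theta$ and with class 2 treated as a fluid.

We compute $J^0_I$ by minimizing over the amount of fluid left when the first large job is served. By (13),
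$$J^0_\emptyset=\Phi_0,\qquad J^0_{\{k\}}(y)=\Phi_0(y)+p_kf(c_k+y),\qquad J^0_{\{3,4\}}=\min\{Q_3(0)+\Phi,\ Q_4\}.$$

Define
$$\bar d_\emptyset=2\eta,\qquad \bar d_{\{3\}}=2\eta+p_3f'(c_3),\qquad \bar d_{\{3,4\}}=2\eta+\zeta_4.$$
We can now fix $\rho>0$ so small that, for all small $\delta$, the following hold.

- (a) In state $(\{3,4\},n)$, class 3 is not optimal if $y^*/4\le n\delta\le y_0$, and class 4 is not optimal if $n\delta\le3y^*/4$.
- (b) $d_\emptyset(n)\le\bar d_\emptyset$ whenever $0<n\delta\le y_0$.
- (c) $d_{\{3\}}(n)\le\bar d_{\{3\}}$ for some $n\delta\in[y_0/2,3y_0/4]$, and $d_{\{3,4\}}(n)\le\bar d_{\{3,4\}}$ for some $n\delta\in[y_0/4,y_0/2]$.

Statement (a) holds because $Q_3$, respectively $Q_4$, strictly exceeds $J^0_{\{3,4\}}$ on the stated interval. Statement (b) follows from $f(y_0)<\eta$. For (c), the average of $d_I$ over the stated interval converges to the average slope of $J_I^0$, which is at most $\bar d_I-\eta$.

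*Step 3: decreasing the backlog.* Let $(I,\ell)$ be $(\{3\},3)$ or $(\{3,4\},4)$, and write $I'=I\setminus\{\ell\}$. Then $\bar d_I=\bar d_{I'}+p_\ell f'(c_I)$. By (13), $\theta(n)\ge f(c_I)\ge\bar d_I+2\eta$. Put $G(n)=D_\ell J(I,n)$, so that
$$d_I(n)=d_{I'}(n)+\frac{p_\ell}{\delta}\big(G(n)-G(n-1)\big). \tag{15}$$
In particular $G(n)-G(n-1)=O(\delta)$. By (a), $\ell$ is the only large job that can be optimal when $y^*/4\le n\delta\le y_0$.

Suppose that $y^*/2\le n\delta\le3y_0/4$, that $d_I(n+1)\le\bar d_I$, and that $d_{I'}(n)\le\bar d_{I'}$. Then class 2 is not optimal at $n+1$. We distinguish two cases.

*Case 1: class 2 is optimal neither at $n$ nor at $n-1$.* We claim that $d_I(n)\le\bar d_I$. Otherwise (14) gives $h(n)-h(n-1)\le\delta$, and hence $\theta(n)-\theta(n-1)\le\delta f'(c_I)$. Since $G=\theta$ at $n$ and $n-1$, (15) gives $d_I(n)\le\bar d_I$, a contradiction.

*Case 2: class 2 is optimal at some $k\in\{n-1,n\}$.* Take the larger such $k$. We have $G(n+1)=\theta(n+1)\ge\bar d_I+2\eta$ and $\phi(G(n))\le h(n)\le W_n+\rho\bar d_I$. Since $G$ changes by $O(\delta)$ at each step, for small $\delta$,
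$$\psi(G(i))\le W_i-\rho\eta\qquad\text{for }|i-n|\le3. \tag{16}$$

Class 2 is also optimal at $k-1$. Otherwise
$$\phi(G(k-1))=W_{k-1}+\rho d(k)\ge W_{k-1}+\rho G(k),$$
which contradicts (16) for small $\delta$.

Since $d(k)=\theta(k)$ and $d(k+1)\le\theta(k+1)=G(k+1)$, (14) and (16) give
$$\phi(d(k))-\phi(d(k+1))=W_k-\psi(d(k+1))\ge\rho\eta-\delta.$$
Again by (14),
$$h(k-1)-h(k)=\rho\big(d(k)-d(k+1)\big)-\delta,$$
$$h(k-2)-h(k-1)=\rho\big(\theta(k-1)-\theta(k)\big)-\delta. \tag{17}$$
As $\phi'\le C$, these three relations yield
$$\theta(k-2)-\theta(k-1)\ge\eta(\rho/C)^3-O(\delta).$$

By (17), the drift of $\theta$ at $(I,k-1)$, with class 2 in service, equals
$$-1-\frac{\beta\big(\theta(k-2),\theta(k-1)\big)}{\delta}.$$
Both arguments lie in $[f(1),f(10)]$, where $\phi''$ is bounded away from zero. So this drift is at most $-\epsilon_0/\delta$, for some $\epsilon_0>0$ independent of $\delta$.

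It remains to show that Case 2 occurs for every small $\delta$. Suppose it does not. Starting from (b) and (c) and applying Case 1 repeatedly, we get $d_{\{3\}}(n)\le\bar d_{\{3\}}$ for $y^*/2\le n\delta\le y_0/2$. In the same way we then get $d_{\{3,4\}}(n)\le\bar d_{\{3,4\}}$ for $y^*/2\le n\delta\le y_0/4$. At the smallest such $n$, class 2 is therefore not optimal in $(\{3,4\},n)$. By (a), neither are classes 3 and 4, which is absurd. ∎

*Proof of Theorem V.1:* Take the family of Proposition V.1 and put $\tilde c_1=K\max\{\tilde c_2,\tilde c_3,\tilde c_4\}$. Choose $\delta$ so that some drift is smaller than $-\tilde c_1$, and apply Lemmas V.1 and II.1. ∎

**Remark 1.** In Case 2 above, $\theta(k-1)>\theta(k)$. Thus, with three classes, the arrival of a job can strictly decrease the optimal speed. With a single class the optimal speed is nondecreasing in the queue length [7], [8].

## VI. CONCLUSION

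We studied when scheduling can be separated from speed control while draining a multiclass Markovian queue. With two classes, the smallest index ratio that always makes the $c\mu$ rule optimal is $R_\gamma$. With any number of classes, it is enough that all consecutive ratios be at least $K_\gamma$, and this is sharp for $\gamma\le2$. With four classes, a lead of the first class alone guarantees nothing.

Two questions remain open. For $\gamma>2$ and $N\ge3$, we have only shown that the best separation constant lies between $R_\gamma$ and $\gamma(\gamma-1)$. We also do not know whether, with exactly three classes, some finite lead guarantees priority to the first class.
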